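# A Short Proof of Strong Secrecy with Nested Lattice Codes and a Cooperative Jammer

Claude

*Autonomous unpublished manuscript*

*Abstract*—He and Yener showed that nested lattice codes achieve a certain secure degree of freedom, with exponentially small leakage of a uniform message, on the real Gaussian wiretap channel with a cooperative jammer. Their theorem applies when the normalized cross gain is $(p+\gamma)/q$, with positive integers $p,q$ and $0<|\gamma|<1/2$. In this work, we give a short, self-contained proof. Every lattice layer receives an independently chosen gain at every channel use. Reliability then follows from one union bound, and secrecy from one application of Jensen's inequality. Under the same assumptions, the proof yields the strictly larger secure degree of freedom $1-\frac{\log(2Q-1)}{2\log Q}$, where $Q=\lceil 1/|\gamma|\rceil$. The same value is achieved for secret keys, with exponentially small leakage and with generation functions that are explicit once the codebook is given.

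## I. INTRODUCTION

In information theoretic secrecy [1], [2], a code is judged by the mutual information between the message and the eavesdropper's observation over $n$ channel uses. Weak secrecy asks that this leakage be $o(n)$, and strong secrecy asks that it vanish. For the Gaussian wiretap channel with a cooperative jammer, He and Yener [3] used layered nested lattice codes to obtain weak secrecy rates that grow with the power. In [4, Theorem 2], they achieved the same secure degree of freedom with leakage exponentially small in $n$. This work gives a simpler proof of that theorem and of its companion on secret keys [4, Theorem 3].

The original proof has two parts. Reliability is imported from [3]. It rests on the good nested lattices of Erez and Zamir [5], a multistage decoder for each layer, and a recursive power allocation. Secrecy is derived from a representation theorem for sums of lattice points, bounds on the Rényi and min entropy under side information [6], privacy amplification [7], a rank estimate and, for keys, an extractor with a short seed.

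Other known methods address related statements. Reference [8] shows that the optimal weak secure degree of freedom is $1/2$ for almost all gains, using scalar constellations and the Khintchine–Groshev theorem. The theorem of [4], in contrast, must hold at every gain that satisfies its hypothesis, including rational ones. Reference [9] gives exponential secrecy for discrete memoryless channels, but with unstructured random codes. Reference [10] obtains strong secrecy without hashing by Gaussian sampling from good lattices, for a relay that decodes only a sum.

The proof given here keeps the layered nested lattice structure and changes how the layers are separated. Rather than placing them at increasing power levels, we draw all their gains independently from one interval, anew for each channel use. The union bound for decoding all layers at once then factors over time, and each factor is controlled by a one-dimensional Gaussian integral. The coarse lattices can be rectangular, so the possible noiseless observations of the eavesdropper can be counted directly. The only outside facts used are the Gaussian tail bound, Jensen's inequality and basic properties of mutual information.

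Most ingredients have earlier sources. Layering, alignment at the eavesdropper and hashing a single codeword come from [3], [4]. Alphabets that separate at one receiver and have a small sumset at another are standard in interference alignment [11]–[13]. Averaging a pairwise estimate over a random projection is familiar from [14], and the random coset and lattice ensembles are of the kind used in [15], [16]. Lemma 1 is the argument of [7], averaged over the side information as in [17]. Encoding by inverting a hash function appears in [18], [19], and we take the finite field hash and the reuse of its seed from [19]. The contribution here is the use of random layer gains to reduce the whole theorem to these elementary steps.

Section II bounds the leakage of a hash value, and Section III describes the codes. Section IV gives the channel model. The results are stated in Section V and proved in Sections VI and VII. Section VIII concludes. Logarithms are to base 2.

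## II. EFFECT OF SIDE INFORMATION ON A HASH VALUE

Identify $\mathbf{GF}(2^\ell)$ with $\{0,1\}^\ell$ through a basis. For $0\le r\le \ell$, let $[y]_r$ denote the first $r$ bits of $y$.

*Lemma 1:* Let $U$ be uniform on $\mathbf{GF}(2^\ell)$. Suppose that $T$ takes at most $L$ values and that $\Pr(U=u,T=\tau)\le\lambda$ for all $u,\tau$. Let $G$ be uniform on the nonzero field elements and independent of $(U,T)$. Then $W=[GU]_r$ is uniform and independent of $G$, and

$$I(W;T|G)\le\log(1+2^r\lambda L). \tag{1}$$

*Proof:* Multiplication by a nonzero element is a bijection, which gives the first claim. Let $U'$ be a conditionally independent copy of $U$ given $(T,G)$, and put $W'=[GU']_r$. Then $G$ is independent of $(U,U')$, and

$$\Pr(U=U')=\sum_{\tau}\sum_u p(u,\tau)\,p(u|\tau)\le\lambda L. \tag{2}$$

For $u\ne u'$, the product $G(u-u')$ is uniform on the nonzero elements. Its first $r$ bits therefore vanish with probability $(2^{\ell-r}-1)/(2^\ell-1)\le2^{-r}$. Hence $\Pr(W=W')\le2^{-r}+\lambda L$. By Jensen's inequality,

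$$I(W;T|G)=E\log\big(2^r p(W|T,G)\big)\le\log\big(2^r\Pr(W=W')\big), \tag{3}$$

and (1) follows. ∎

## III. NESTED LATTICE CODES

Fix an integer $Q\ge2$, and let $\mathcal A=\mathbf Z\cap[-Q/2,Q/2)$, a set of representatives for $\mathbf Z_Q=\mathbf Z/Q\mathbf Z$. A codeword is an $N\times M$ array over $\mathcal A$. Its rows correspond to channel uses and its columns to layers.

The code is specified by a parity check matrix $B\in\mathbf Z_Q^{k\times N}$, dithers $d_1,d_2\in\mathcal A^{N\times M}$ and gains $\theta\in(0,A]^{N\times M}$. These parameters are fixed and public. Transmitter $j\in\{1,2\}$ uses the codebook

$$\mathcal C_j=\{u\in\mathcal A^{N\times M}: B(u-d_j)\equiv0 \pmod Q\}. \tag{4}$$

It sends $u$ as the signal $x(u)\in\mathbf R^N$, where $x$ is the linear map on real arrays given by

$$x(u)_t=\sum_{i=1}^M\theta_{ti}u_{ti},\qquad t=1,\dots,N. \tag{5}$$

This is a sum of $M$ dithered nested lattice codewords, as in [4, (50)–(52)]. To see this, let $\Theta_i=\mathrm{diag}(\theta_{1i},\dots,\theta_{Ni})$ and

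$$\Lambda_{c,i}=Q\,\Theta_i\mathbf Z^N\ \subset\ \Lambda_i=\Theta_i\{z\in\mathbf Z^N:Bz\equiv0 \pmod Q\}. \tag{6}$$

The Voronoi region of $\Lambda_{c,i}$ is $\Theta_i[-Q/2,Q/2)^N$. The $i$th summand of $x(u)$ ranges over the points of a translate of $\Lambda_i$ in this region. Both transmitters use the same lattice pairs.

We need three properties of the code.

1) $|\mathcal C_j|\ge Q^{M(N-k)}$, because $\mathcal C_j$ represents a coset of the kernel of a homomorphism $\mathbf Z_Q^{N\times M}\to\mathbf Z_Q^{k\times M}$.

2) For either fixed sign, the integer array $u_1\pm u_2$, with $u_j\in\mathcal C_j$, takes at most $(2Q-1)^{MN}$ values, because $|\mathcal A\pm\mathcal A|=2Q-1$.

3) Every codeword satisfies $|x(u)_t|\le MAQ/2$ for all $t$.

## IV. CHANNEL MODEL AND PROBLEM FORMULATION

We use the scaled model of [4, (26)]. With $a,b>0$ and $h=\sqrt{ab}$, it is

$$Y_1=X_1+hX_2+\sqrt b\,Z_1,\qquad Y_2=X_1\pm X_2+Z_2. \tag{7}$$

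Each noise sequence is i.i.d. standard Gaussian and independent of the inputs. The source $S_1$ sends $X_1$, and the jammer $S_2$ sends $X_2$. They share no randomness and have average power limits $\bar P_1,\bar P_2$. The intended receiver $D_1$ observes $Y_1$, and the eavesdropper $D_2$ observes $Y_2$.

In the message problem, $S_1$ encodes a uniform message $W_1$ using local randomness, and $D_1$ forms an estimate $\hat W_1$. The secrecy rate is $R_e=\lim_n H(W_1)/n$, subject to

$$\Pr(\hat W_1\ne W_1)\to0,\qquad I(W_1;Y_2^n)\to0. \tag{8}$$

In the key problem, $S_1$ computes both its signal and a key $K_1$ from its local randomness, and $D_1$ computes $\hat K_1$ from $Y_1^n$. The maps that produce $K_1$ and $\hat K_1$ are the generation functions $g_1$ and $g_2$. The key rate is defined in the same way, with $K_1$ in place of $W_1$.

A sequence $\varepsilon_n\ge 0$ *decays exponentially* if $\liminf_n-\frac1n\log\varepsilon_n>0$, where $-\log0=\infty$. This is the sense in which [4, (46)] is established in [4, (73)].

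## V. MAIN RESULTS

*Definition 1:* The secure degree of freedom of a family of codes, one for each pair of powers, is

$$\text{s.d.o.f.}=\limsup_{\bar P_1,\bar P_2\to\infty}\frac{R_e}{\frac12\log(\bar P_1+\bar P_2)}. \tag{9}$$

For keys, the key rate replaces $R_e$.

*Definition 2:* An integer $Q\ge2$ is *admissible* for $h$ if

$$\delta=\min\big\{|m+hm'|:\ (m,m')\in\mathbf Z^2\setminus\{(0,0)\},\ |m|,|m'|<Q\big\}>0. \tag{10}$$

*Theorem 1:* If $Q$ is admissible for $h$, then nested lattice codes achieve the secure degree of freedom

$$\sigma(Q)=1-\frac{\log(2Q-1)}{2\log Q}, \tag{11}$$

with $I(W_1;Y_2^n)$ and $\Pr(\hat W_1\ne W_1)$ decaying exponentially at every fixed pair of powers.

In particular, let $h=(p+\gamma)/q$ with positive integers $p,q$ and $0<|\gamma|<1/2$. Then $Q=\lceil1/|\gamma|\rceil$ is admissible, and

$$\sigma(Q)>\left[\frac{\frac14\log\alpha-1}{\frac12\log(\alpha\beta+1)}\right]^+, \tag{12}$$

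where

$$\alpha=\frac{1-2\gamma^2+\sqrt{1-4\gamma^2}}{2\gamma^4},\qquad\beta=q^2+(p+\gamma)^2. \tag{13}$$

*Theorem 2:* If $Q$ is admissible for $h$, then $\sigma(Q)$ is also achievable for key generation, with $g_1,g_2$ given explicitly in terms of the codebook. At every fixed pair of powers, $I(K_1;Y_2^n)$ and $\Pr(\hat K_1\ne K_1)$ decay exponentially.

*Remark 1:* The right side of (12) is the secure degree of freedom in [4, (43)]. Thus Theorems 1 and 2 imply Theorems 2 and 3 of [4], respectively. The key leakage bound in [4] is exponential in $\sqrt n$, whereas here it is exponential in $n$. In both works the lattice codebook itself comes from an existence argument.

*Remark 2:* For irrational $h$, every $Q\ge2$ is admissible, so every secure degree of freedom below $1/2$ is achievable. For $h=s/s'\ne1$ in lowest terms, $Q=\max(s,s')$ is admissible.

*Remark 3:* The receiver below searches jointly over both codebooks, whereas the receiver in [3] decodes layer by layer. We make no claim about decoding complexity or about improved rates at moderate power.

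## VI. PROOF OF THEOREM 1

Fix an admissible $Q$ and a number of layers $M$. For $N\ge M$, set

$$k=\left\lceil\frac{2N}{M}\right\rceil,\qquad A=\frac{\sqrt{8\pi b}}{\delta}\,MQ^{2M}. \tag{14}$$

Then $Mk\le3N$, so $|\mathcal C_j|\ge Q^{N(M-3)}$. Node $S_j$ sends $x(U_j)$ with $U_j\in\mathcal C_j$. Node $D_1$ outputs a pair $(\hat U_1,\hat U_2)\in\mathcal C_1\times\mathcal C_2$ for which $x(\hat U_1+h\hat U_2)$ is nearest to $Y_1^N$.

We first prove reliability.

*Lemma 2:* There are $B,d_1,d_2,\theta$ such that, for independent $U_j$ uniform on $\mathcal C_j$,

$$\Pr\big((\hat U_1,\hat U_2)\ne(U_1,U_2)\big)\le(e/4)^{N/M}. \tag{15}$$

*Proof:* Choose $B,d_1,d_2,\theta$ independently and uniformly from their ranges. It suffices to prove (15) on average. Because of the dithers, $(U_1,U_2)$ is uniform on $(\mathcal A^{N\times M})^2$ and independent of $(B,\theta)$. Condition on its value $(u_1,u_2)$, and consider any other pair $(u_1',u_2')\in(\mathcal A^{N\times M})^2$. The decoder can output this pair only if two events occur.

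First, the pair must lie in $\mathcal C_1\times\mathcal C_2$, which means that $B(u_j'-u_j)\equiv0$ for $j=1,2$. Some column of one of these differences is nonzero modulo $Q$. Its products with the $k$ rows of $B$ are independent and uniform on a nonzero subgroup of $\mathbf Z_Q$. Hence this event has probability at most $2^{-k}$.

Second, the signal of the pair must be at least as near to $Y_1^N$ as the true signal. This event depends only on $(\theta,Z_1^N)$, so it is independent of the first. Put $\Delta=(u_1'-u_1)+h(u_2'-u_2)$. By the Gaussian tail bound and the independence of the rows of $\theta$, its probability is at most

$$E\,e^{-\|x(\Delta)\|^2/(8b)}=\prod_{t=1}^N E\exp\bigg(-\frac1{8b}\Big(\sum_{i=1}^M\theta_{ti}\Delta_{ti}\Big)^2\bigg). \tag{16}$$

If the two pairs agree in row $t$, the $t$th factor is 1. Otherwise $|\Delta_{ti}|\ge\delta$ for some $i$, by (10). Integrating over this $\theta_{ti}$, with the other gains fixed, bounds the factor by

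$$\frac1{A\delta}\int_{-\infty}^{\infty}e^{-y^2/(8b)}\,dy=\frac{\sqrt{8\pi b}}{A\delta}=\frac1{MQ^{2M}}. \tag{17}$$

Each row of the pair $(u_1',u_2')$ has $Q^{2M}$ possible values, one of which is the true value. Summing over all pairs, row by row, bounds the error probability by

$$2^{-k}\left(1+\frac1M\right)^N\le4^{-N/M}e^{N/M}. \tag{18}$$

This proves the lemma. ∎

Fix such a code. We next prove secrecy. Define

$$R_M=M\log\frac{Q^2}{2Q-1}-6\log Q-1, \tag{19}$$

and suppose that $R_M>0$. Let $r=\lfloor NR_M\rfloor$ and $\ell=\lfloor\log|\mathcal C_1|\rfloor$. Since $R_M\le(M-3)\log Q$, we have $r\le\ell$. Label the first $2^\ell$ words of $\mathcal C_1$, in lexicographic order, by the elements of $\mathbf{GF}(2^\ell)$. Field multiplication below acts on these labels.

Let $U_1$ be uniform on the labeled words, and let $U_2$ be independent and uniform on $\mathcal C_2$. More than half of $\mathcal C_1$ is labeled, so the error probability is at most $2(e/4)^{N/M}$.

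The eavesdropper receives $Y_2^N=x(T)+Z_2^N$, where $T$ is the integer array $U_1\pm U_2$. Since $(U_1,T)$ determines $U_2$, each value of $(U_1,T)$ has probability at most $2^{-\ell}/|\mathcal C_2|$. Lemma 1 therefore applies with

$$\lambda=2Q^{-2N(M-3)},\qquad L=(2Q-1)^{MN}. \tag{20}$$

By (19), $2^r\lambda L\le2^{1-N}$. Hence

$$I\big([GU_1]_r;T\,\big|\,G\big)\le\log(1+2^{1-N})\le3\cdot2^{-N}. \tag{21}$$

Fix a value $g\ne0$ of $G$ with $I([gU_1]_r;T)\le3\cdot2^{-N}$. To send $W_1\in\{0,1\}^r$, node $S_1$ appends a string $V$ of $\ell-r$ private uniform bits and transmits the word labeled

$$U_1=g^{-1}\cdot(W_1,V). \tag{22}$$

Then $U_1$ is uniform on the labeled words and $W_1=[gU_1]_r$. Node $D_1$ outputs $[g\hat U_1]_r$, treating an unlabeled word as 0. With $n=N$, the rate is $R_M$. By the error bound above and data processing,

$$\Pr(\hat W_1\ne W_1)\le2(e/4)^{n/M},\qquad I(W_1;Y_2^n)\le3\cdot2^{-n}. \tag{23}$$

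We now compute the degree of freedom. By property 3) of Section III, each node uses power at most $P_M=(MAQ/2)^2$. This quantity is increasing in $M$ and does not depend on $N$. As $M\to\infty$,

$$\tfrac12\log P_M=2M\log Q+O(\log M),\qquad R_M=\sigma(Q)\cdot 2M\log Q-O(1). \tag{24}$$

Given the powers, use the largest $M$ with $P_M\le\min(\bar P_1,\bar P_2)$. If there is none, or if $R_M\le0$, use the code with one message, which has no errors and no leakage. By (24), the ratio in (9) tends to $\sigma(Q)$ as $\bar P_1=\bar P_2\to\infty$. This proves the first assertion.

Finally, let $h=(p+\gamma)/q$ and $Q=\lceil1/|\gamma|\rceil$. If $0<|m'|<Q$, then $0<|\gamma m'|<1$, so

$$q(m+hm')=(qm+pm')+\gamma m' \tag{25}$$

is not an integer. If $m'=0$ and $m\ne0$, it equals $qm\ne0$. Thus $Q$ is admissible.

Since $2Q-1<2Q$, we have $\sigma(Q)>\frac12-\frac1{2\log Q}\ge0$. This gives (12) when $\alpha\le16$, because the right side is then zero. When $\alpha>16$, use $\beta\ge1$ and $\alpha<\gamma^{-4}\le Q^4$ to obtain

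$$\frac{\frac14\log\alpha-1}{\frac12\log(\alpha\beta+1)}<\frac12-\frac2{\log\alpha}<\frac12-\frac1{2\log Q}<\sigma(Q). \tag{26}$$

This completes the proof of Theorem 1. ∎

## VII. PROOF OF THEOREM 2

We use the code and the choice of $M$ from Section VI, with a constant key in the cases where the rate was zero. The multiplier $g$ was chosen there by averaging. To avoid this choice, $S_1$ transmits a random multiplier and reuses it, following [19].

Divide the $n$ channel uses into $M+1$ blocks of length $N=\lfloor n/(M+1)\rfloor$, leaving any remainder idle. Node $S_1$ draws a uniform nonzero $G\in\mathbf{GF}(2^\ell)$ and uniform $U_1^{(1)},\dots,U_1^{(M)}\in\mathbf{GF}(2^\ell)$, all independently. It sends the words with these labels, one per block, starting with $G$. Node $S_2$ sends a fresh uniform word of $\mathcal C_2$ in every block. Node $D_1$ decodes each block as before. The generation functions are

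$$K_1=\big([GU_1^{(i)}]_r\big)_{i=1}^M,\qquad\hat K_1=\big([\hat G\hat U_1^{(i)}]_r\big)_{i=1}^M. \tag{27}$$

The nonzero labels cover at least a quarter of $\mathcal C_1$, and all labels cover at least half. Lemma 2 and a union bound over the blocks give

$$\Pr(\hat K_1\ne K_1)\le(2M+4)(e/4)^{N/M}. \tag{28}$$

Let $T^{(i)}$ be the array $T$ of the block carrying $U_1^{(i)}$. Given $(G,T^{(1)},\dots,T^{(M)})$, the observation $Y_2^n$ is independent of $K_1$. The key is uniform and independent of $G$. Moreover, the pairs $([GU_1^{(i)}]_r,T^{(i)})$ are i.i.d. given $G$. Hence (21) yields

$$I(K_1;Y_2^n)\le I\big(K_1;T^{(1)},\dots,T^{(M)}\,\big|\,G\big)\le3M\cdot2^{-N}. \tag{29}$$

At fixed powers $M$ is fixed, so (28) and (29) decay exponentially in $n$. The key rate is $\frac M{M+1}R_M$. By (24), the secure degree of freedom $\sigma(Q)$ is achieved. ∎

## VIII. CONCLUSION

In this work, we reproved the strong secrecy theorems of He and Yener for the Gaussian wiretap channel with a cooperative jammer. Random layer gains replace good lattices, successive decoding and power allocation by a single union bound. Counting the eavesdropper's sumset replaces the representation theorem and the conditional entropy estimates. Under the original hypothesis on the channel gain, the argument gives a strictly larger secure degree of freedom, with exponentially small error probability and leakage for both messages and keys.
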